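# A short proof of global convergence for the derivative-free DFP method for convex constrained nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Awwal et al. (2021) proved that, for a monotone Lipschitz mapping with a zero in a closed convex set, every infinite sequence generated by their derivative-free Davidon–Fletcher–Powell (DFP) method converges to such a zero. This paper gives a shorter, direct and self-contained proof under the same assumptions. Up to a scalar factor, the matrix that defines the search direction is a multiple of the identity plus the difference of two orthogonal projections. It follows that one fixed trial step passes the line search test at every iteration. The squared distance to a solution then decreases by at least a constant times a power of the residual norm. This inequality yields well-definedness, convergence and an iteration bound. An example with a small initial trial step shows that Lipschitz continuity cannot be replaced by continuity.

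**Keywords:** nonlinear monotone equations; DFP method; hyperplane projection; Fejér monotonicity; global convergence

**Mathematics Subject Classification:** 65H10, 90C30, 90C56

## 1. Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm and $U\subseteq\mathbb{R}^n$ is nonempty, closed and convex. A mapping $P:\mathbb{R}^n\to\mathbb{R}^n$ is monotone if

$$(P(u)-P(v))^T(u-v)\ge 0\quad\text{for all }u,v\in\mathbb{R}^n, \tag{1.1}$$

and it is Lipschitz continuous with constant $L>0$ if

$$\|P(u)-P(v)\|\le L\|u-v\|\quad\text{for all }u,v\in\mathbb{R}^n. \tag{1.2}$$

The problem of interest is

$$P(u)=0,\qquad u\in U. \tag{1.3}$$

Many methods for (1.3) rest on the technique of Solodov and Svaiter [1], in which a line search produces a hyperplane separating the current point from the solutions. Zhang and Zhou [2] combined this technique with a spectral gradient direction, and Zhou and Li [3] combined it with a limited memory BFGS direction. Awwal et al. [4] used a scaled DFP formula to obtain a method called DFDFP. Their main result [4, Theorem 2.6] is that its iterates converge to a solution whenever (1.1) and (1.2) hold and (1.3) is solvable. Later, Ullah et al. [5] used the eigenvalues of a related DFP matrix to choose its scaling parameter.

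General convergence frameworks for projection methods were given by Gonçalves and Menezes [6] and by Ou and Li [7]. The shortest arguments for constrained methods that we know are those written out by Jin et al. [8, Lemma 4.2 and Theorem 4.1] and by Hamiss et al. [9, Lemma 9 and Theorems 1–2]. Like [4], they first prove that the line search displacements tend to zero. They then examine the last rejected trial step, within a contradiction or a case distinction, to show that the residual norms have lower limit zero. To apply them to DFDFP, one must also estimate its search direction.

The proof given here omits both of these stages and obtains the direction estimates from one identity. The contributions are as follows.

- The theorem of [4] is proved for the unchanged algorithm and all its admissible parameters, with no additional assumption.
- The same argument shows that the line search terminates and that no denominator vanishes. It also bounds the number of iterations needed to reach a given tolerance.
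- An example shows that, for some admissible parameters, convergence to a solution fails if $P$ is only continuous and monotone.

Section 2 contains the method and the entire proof. Section 3 compares the proof with earlier ones and credits the ideas it borrows. Section 4 gives the example, and Section 5 concludes.

## 2. The DFDFP method and its global convergence

In this section, $P$ satisfies (1.1) and (1.2), and problem (1.3) has a solution. These are the assumptions used in [4].

Fix $\alpha,c>0$. The search direction of [4] is $q_0:=-P(u_0)$ and, for $k\ge1$,

$$q_k:=-(\alpha+1)\tau_kP(u_k)-\frac{s_{k-1}^TP(u_k)}{s_{k-1}^T\widehat\gamma_{k-1}}s_{k-1}+\tau_k\frac{\widehat\gamma_{k-1}^TP(u_k)}{\|\widehat\gamma_{k-1}\|^2}\widehat\gamma_{k-1}, \tag{2.1}$$

where

$$s_{k-1}:=u_k-u_{k-1},\qquad \widehat\gamma_{k-1}:=P(u_k)-P(u_{k-1})+cs_{k-1},\qquad \tau_k:=\frac{\|s_{k-1}\|^2}{s_{k-1}^T\widehat\gamma_{k-1}}.$$

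**Lemma 2.1.** *Let $M:=\max\{1,(\alpha+2)/c,(L+c)/\alpha\}$. If $k=0$ or $u_k\ne u_{k-1}$, then $q_k$ is well defined and*

$$M^{-1}\|P(u_k)\|\le\|q_k\|\le M\|P(u_k)\|,\qquad -P(u_k)^Tq_k\ge M^{-1}\|q_k\|^2. \tag{2.2}$$

*Proof.* It suffices to write $q_k=-WP(u_k)$ with $W$ symmetric and all its eigenvalues in $[M^{-1},M]$. The last inequality then follows from $-P(u_k)^Tq_k=q_k^TW^{-1}q_k$.

For $k=0$, take $W=I$. For $k\ge1$, drop the subscript $k-1$. By (1.1) and (1.2), $0<c\|s\|^2\le s^T\widehat\gamma\le(L+c)\|s\|^2$, so (2.1) is defined and $1/(L+c)\le\tau_k\le1/c$. Since $1/(s^T\widehat\gamma)=\tau_k/\|s\|^2$, we can take

$$W=\tau_k\left[(\alpha+1)I+\frac{ss^T}{\|s\|^2}-\frac{\widehat\gamma\,\widehat\gamma^T}{\|\widehat\gamma\|^2}\right]. \tag{2.3}$$

The two fractions are orthogonal projections, so their quadratic forms take values in $[0,1]$ on unit vectors. The eigenvalues of the bracket therefore lie in $[\alpha,\alpha+2]$, and those of $W$ lie in $[M^{-1},M]$. □

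**Definition 2.2.** *For $u\in\mathbb{R}^n$, the point of $U$ nearest to $u$ is denoted by $\Gamma_U(u)$.*

We use the standard property $\|\Gamma_U(u)-z\|\le\|u-z\|$ for all $z\in U$. The method can now be stated.

---

**Algorithm 1 (DFDFP [4]).**

**Input:** $u_0\in U$, $\rho\in(0,1)$, $c,\alpha,\sigma,\kappa>0$, $\ell\in(0,2)$, $h\ge1$ and $Tol\ge0$. Put $k=0$.

**Step 1:** Stop if $\|P(u_k)\|\le Tol$.

**Step 2:** Form the direction $q_k$ defined above.

**Step 3:** Let $t_k$ be the largest $t\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ such that

$$-P(u_k+tq_k)^Tq_k\ge\sigma t\,\|P(u_k+tq_k)\|^{1/h}\|q_k\|^2, \tag{2.4}$$

and put $v_k:=u_k+t_kq_k$.

**Step 4:** Stop if $P(v_k)=0$. Otherwise, put

$$u_{k+1}:=\Gamma_U\left[u_k-\ell\,\frac{P(v_k)^T(u_k-v_k)}{\|P(v_k)\|^2}P(v_k)\right]. \tag{2.5}$$

**Step 5:** Increase $k$ by one and return to Step 1.

---

**Remark 2.3.** *As in [4], the convergence statement concerns runs that do not stop. A stop in Step 1 gives a point of $U$ with residual norm at most $Tol$. A stop in Step 4 gives a zero of $P$, which the algorithm does not test for membership in $U$.*

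**Lemma 2.4.** *Algorithm 1 is well defined. For each solution $\widehat u$ of (1.3), there is a constant $C>0$ such that, whenever $u_{k+1}$ is generated,*

$$\|u_{k+1}-\widehat u\|^2\le\|u_k-\widehat u\|^2-C\|P(u_k)\|^{2+2/h}. \tag{2.6}$$

*Proof.* Put $R:=\|u_0-\widehat u\|$ and $K:=1+\kappa LM$. Fix one trial step $t_*=\kappa\rho^j$, with $j\ge0$ an integer, so small that

$$t_*\left(L+\sigma(KLR)^{1/h}\right)\le M^{-1}. \tag{2.7}$$

We prove the lemma by induction on $k$, with $C:=\ell(2-\ell)\theta^2$ and $\theta:=\sigma t_*^2M^{-2}K^{1/h-1}$.

Suppose that iteration $k$ reaches Step 2 and that (2.6) held at all earlier iterations. The residuals so far are nonzero, so the distance to $\widehat u$ has decreased strictly each time. Hence $\|u_k-\widehat u\|\le R$, and $u_k\ne u_{k-1}$ if $k\ge1$. Thus Lemma 2.1 applies. By (1.2) and (2.2), for $0\le t\le\kappa$,

$$\|P(u_k+tq_k)\|\le\|P(u_k)\|+\kappa L\|q_k\|\le K\|P(u_k)\|\le KLR. \tag{2.8}$$

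Using first (1.2) and (2.2), and then (2.7) and (2.8), we get

$$-P(u_k+t_*q_k)^Tq_k\ge(M^{-1}-Lt_*)\|q_k\|^2\ge\sigma t_*\|P(u_k+t_*q_k)\|^{1/h}\|q_k\|^2. \tag{2.9}$$

So $t_*$ passes the test (2.4), and the line search ends with $t_k\ge t_*$.

If the algorithm does not stop in Step 4, let $e:=P(v_k)/\|P(v_k)\|$ and $\delta:=e^T(u_k-v_k)$. Then (2.5) reads $u_{k+1}=\Gamma_U(u_k-\ell\delta e)$. By (2.4), followed by (2.2), (2.8) and $h\ge1$,

$$\delta\ge\frac{\sigma t_k^2\|q_k\|^2}{\|P(v_k)\|^{1-1/h}}\ge\frac{\sigma t_*^2M^{-2}\|P(u_k)\|^2}{(K\|P(u_k)\|)^{1-1/h}}=\theta\|P(u_k)\|^{1+1/h}>0. \tag{2.10}$$

Monotonicity and $P(\widehat u)=0$ give $e^T(v_k-\widehat u)\ge0$, that is, $e^T(u_k-\widehat u)\ge\delta$. Therefore

$$\|u_{k+1}-\widehat u\|^2\le\|u_k-\widehat u-\ell\delta e\|^2\le\|u_k-\widehat u\|^2-\ell(2-\ell)\delta^2. \tag{2.11}$$

Inserting (2.10) into (2.11) gives (2.6). □

**Theorem 2.5** ([4, Theorem 2.6])**.** *Let $P$ be monotone and Lipschitz continuous, and let (1.3) have a solution. Then every infinite sequence $\{u_k\}$ generated by Algorithm 1 converges to a point $\overline u\in U$ with $P(\overline u)=0$.*

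*Proof.* By (2.6), the sequence is bounded and $\sum_k\|P(u_k)\|^{2+2/h}<\infty$. It therefore has an accumulation point $\overline u\in U$, and $P(\overline u)=0$ by continuity. Lemma 2.4, applied to the solution $\overline u$, shows that $\|u_k-\overline u\|$ is decreasing. A subsequence of these distances tends to zero, so $u_k\to\overline u$. □

**Corollary 2.6.** *Under the same assumptions, let $Tol>0$, and let $R$, $C$ and $j$ be as in the proof of Lemma 2.4. Then Algorithm 1 stops after at most $R^2C^{-1}Tol^{-2-2/h}$ updates (2.5), and each iteration needs at most $j+2$ evaluations of $P$.*

*Proof.* The squared distance to $\widehat u$ starts at $R^2$, and each update reduces it by at least $C\,Tol^{2+2/h}$. Each iteration evaluates $P$ at $u_k$ and at no more than $j+1$ trial points. □

## 3. Comparison with existing proofs

Table 1 compares Section 2 with the original proof and with the general argument of [8], leaving aside the acceleration step treated there. The arguments in [9] follow the same outline as that of [8].

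**Table 1.** Stages of the convergence proofs. Numbers in each column refer to the paper in its heading.

| Stage | Awwal et al. [4] | Jin et al. [8] | This paper |
|---|---|---|---|
| Descent and size of $q_k$ | Separate estimates (2.12) and (2.25), the latter using (2.7) and (2.24) | Hypotheses to be verified | One identity, (2.3) |
| Termination of the line search | Cited | Noted separately | (2.9), which also bounds $t_k$ |
| Intermediate limit $t_k\Vert q_k\Vert\to0$ | Lemma 2.5 | Lemma 4.2 | Not needed |
| Analysis of the last rejected step | Theorem 2.6 | Theorem 4.1 | Not needed |
| Proof by contradiction | Theorem 2.6 | Theorem 4.1 | Not needed |
| Subsequence arguments | One | Two | One |

Two choices account for the saving. First, identity (2.3) normalizes $\widehat\gamma_{k-1}$, so its length never has to be estimated. Second, (2.2) measures descent against $\|q_k\|^2$. This factor then appears on both sides of the line search test and cancels, leaving the scalar condition (2.7), which does not involve $k$. The induction also supplies the condition $u_k\ne u_{k-1}$, which is assumed in [4, (2.7)–(2.8)].

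Several ingredients come from earlier work. Inequality (2.11) and the final accumulation point argument are those of Solodov and Svaiter [1], whose analysis also measures descent against the squared length of the direction. The bounds on $\tau_k$ are in [4, Remark 2.1], and a shifted difference like $\widehat\gamma_{k-1}$ already occurs in [2]. Eigenvalue analysis of memoryless quasi-Newton matrices is common; see [5, 9].

Uniform lower bounds on the step length are also known. Jin et al. [8, Lemma 4.3] use one to derive rates after convergence has been established. Closest in spirit is the work of Kimiaei et al. [10], who use such a bound to obtain a best-iterate residual rate. They treat unconstrained equations, use a different line search test, and modify the direction to enforce angle and length conditions, so their result does not cover Algorithm 1.

What the present proof adds is the use of (2.3) and the reduction of the whole analysis of DFDFP to one induction.

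## 4. A problem without Lipschitz continuity

The subsequence arguments in [8, 9] need only continuity of $P$, once suitable bounds on the direction are available. One might therefore expect a longer proof to remove (1.2) from Theorem 2.5. The following example shows that this is impossible.

Write $x_+:=\max\{x,0\}$, and define

$$U:=\mathbb{R}\times\{0\},\qquad P(x,y):=\left(\sqrt{x_+}+x_+-y,\;\;1+x-x_++y\right). \tag{4.1}$$

**Proposition 4.1.** *The mapping (4.1) is continuous and monotone, and it vanishes at $(-1,0)\in U$. If $u_0=(1,0)$, $Tol=0$ and $\kappa(\alpha+1)\le1/60$, then Algorithm 1 never stops, and $\|P(u_k)\|\ge1$ for all $k$.*

*Proof.* Continuity and $P(-1,0)=0$ are clear. For two points $u,u'$, let $\xi$, $\eta$ and $\zeta$ be the differences of their values of $x$, $y$ and $x_+$. The function $\sqrt{x_+}$ is nondecreasing and $\xi\zeta\ge\zeta^2$, so

$$(P(u)-P(u'))^T(u-u')\ge\zeta^2-\zeta\eta+\eta^2\ge0.$$

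Put $g(x):=\sqrt x+x$, so that $P(x,y)=(g(x)-y,\,1+y)$ for $x>0$. We show by induction that

$$u_k=(x_k,0),\qquad 0<x_k\le1,\qquad q_k=-\beta_kP(u_k),\qquad 0<\kappa\beta_k\le\frac{\sqrt{x_k}}{20}, \tag{4.2}$$

for some scalars $x_k,\beta_k$. This suffices, because it gives $P(u_k)=(g(x_k),1)$. For $k=0$, take $x_0=\beta_0=1$.

Assume (4.2) and write $x=x_k$, so that $g(x)\le2\sqrt x\le2$. Inequality (2.4) is strict at $t=0$, so the line search terminates by continuity. Let $a:=t_k\beta_k\in(0,\sqrt x/20]$. Then $v_k=(x-ag(x),-a)$ has its first coordinate in $(0,x)$. Hence

$$P(v_k)=(p,\,1-a)\ne0,\qquad\text{where}\quad 0<p\le g(x)+a\le3\sqrt x.$$

By (2.4) and the Cauchy–Schwarz inequality, the coefficient $\lambda:=P(v_k)^T(u_k-v_k)/\|P(v_k)\|^2$ satisfies

$$0<\lambda\le\frac{\|u_k-v_k\|}{\|P(v_k)\|}\le\frac{\sqrt5\,a}{1-a}\le\frac{5a}{2}\le\frac{\sqrt x}{8}.$$

Since $\ell<2$, the next iterate is $(x_{k+1},0)$ with $x_{k+1}=x-\ell\lambda p\in(x/4,x)$.

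Both $s_k$ and $\widehat\gamma_k$ are nonzero multiples of $(1,0)$. The two projections in the algebraic identity (2.3) therefore cancel, and $q_{k+1}=-\beta_{k+1}P(u_{k+1})$ with $\beta_{k+1}=(\alpha+1)\tau_{k+1}$. Finally,

$$0<\tau_{k+1}\le\frac{x-x_{k+1}}{\sqrt x-\sqrt{x_{k+1}}}=\sqrt x+\sqrt{x_{k+1}}\le3\sqrt{x_{k+1}}.$$

Together with $\kappa(\alpha+1)\le1/60$, this gives (4.2) for $k+1$. □

## 5. Conclusions

For a solvable problem (1.3) with a monotone Lipschitz mapping, the convergence of DFDFP follows from the single inequality (2.6). Its proof uses an identity for the direction, one trial step that always passes the line search test, and the usual projection estimate. The same inequality bounds the number of iterations by $O(Tol^{-2-2/h})$; we do not claim that this exponent is optimal. The example in Section 4 shows that continuity alone does not guarantee convergence to a solution for all admissible parameters.
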